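# An elementary proof of the end-cut preference of weighted splitting rules

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted splitting rules, such as the variance and Gini rules used in random forests, tend to cut a noisy variable near its edge. This end-cut preference (ECP) theorem is the central result of Ishwaran (2015). It is proved there from the Hartman–Wintner law of the iterated logarithm and, for randomized splitting, from a law of the iterated logarithm for double arrays. We give one short proof for both cases that uses no limit theorem. Its only tools are the inequalities of Chebyshev, Cauchy–Schwarz and Kolmogorov. The main step is to reweight each observation slightly according to its sign. The proof needs weaker assumptions than the original and gives a finite-sample bound. We also give short proofs of the companion results on unweighted splitting, heavy weighted splitting and the population split-point.

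**Keywords** CART · Change of measure · End-cut preference · Random forests · Splitting rule

## 1 Introduction

A random forest (Breiman 2001) aggregates deep trees grown by the CART method (Breiman et al. 1984). At each node, the observations are sorted along a candidate variable and cut where impurity decreases most. When the variable carries no information, the best cut usually leaves very few observations on one side. Morgan and Messenger (1973) noticed this behavior, and Breiman et al. (1984, Theorem 11.1) proved it. Ishwaran (2015) argued that it benefits forests, since an end cut spends little of the sample on a useless split. His Theorem 4 restates the result, his Theorem 10 extends it to randomized splitting with non-identically distributed observations, and his Theorems 5 and 9 apply it to regression and classification. We call these statements together the ECP theorem.

The original proof has two halves. Kolmogorov's inequality shows that the splitting criterion is bounded in probability away from the edges. The harder half shows that it is unbounded near each edge. For this, Ishwaran (2015), following Breiman et al., uses the law of the iterated logarithm (LIL) of Hartman and Wintner (1941). For Theorem 10 he uses the LIL of Lai and Wei (1982).

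Later work also relies on limit theory. Li and Melikechi (2026) show that the criterion is unbounded by passing to a Brownian bridge and applying its LIL at zero. Cattaneo et al. (2022, 2025) locate the split much more precisely, using Gaussian approximations and stronger moment conditions. Xu et al. (2026) carry that analysis over to weak signals. The lightest existing route we know replaces the LIL by the textbook fact that $\limsup S_m/\sqrt m=\infty$ for a centered i.i.d. random walk with finite positive variance. That fact follows from the central limit theorem and the zero-one law (see Durrett 2019). It concerns a single infinite sequence, so it does not directly cover Theorem 10, where the sequence may change with the sample size.

In this paper we prove the harder half directly, by a first and second moment calculation. There is no truncation, normal approximation, zero-one law or almost sure convergence. The resulting bound holds at each sample size, so randomized splitting needs no separate argument. The main result is Theorem 1 in Sect. 2. Sections 3 and 4 apply it to classification and randomized splitting. Proofs are in the Appendix.

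### 1.1 A simple illustration

Consider $\ell$ fair random signs $Z_i$, and bias each one to have mean $\lambda/\sqrt\ell$. Their sum is then typically about $\lambda\sqrt\ell$. The likelihood ratio of the biased law to the fair law is $\prod_i(1+\lambda Z_i/\sqrt\ell)$. Its second moment is $(1+\lambda^2/\ell)^\ell\le e^{\lambda^2}$, whatever the value of $\ell$. So an event that is likely for the biased signs has probability bounded away from zero for the fair signs.

Every long block therefore has a fixed positive chance of a large standardized sum. An edge of a node of size $N$ contains about $\log_2N$ disjoint blocks of doubling length, and one large block sum is enough to make the criterion large. For general observations we put the centered sign of $Z_i$ in the likelihood ratio. It is bounded, so two moments suffice.

The ingredients are classical. Geometric blocks come from the proof of the lower half of the LIL (Kolmogorov 1929). Lower bounds by change of measure go back to Cramér (1938). Our likelihood ratio is a Riesz product, and comparing measures through its second moment is the usual chi-squared method (Tsybakov 2009, Chapt. 2). Related lower tail bounds for light-tailed or bounded summands appear in Zhang and Zhou (2020) and Kuszmaul (2025). The bound away from the edges is that of Breiman et al. (1984). Our contribution is to combine these devices into a direct proof of the ECP theorem.

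## 2 Regression forests

Let $Z_1,\dots,Z_N$ be the responses in a node, sorted by a continuous variable $X$. As in Ishwaran (2015), a noisy variable is modeled by taking the $Z_i$ to be i.i.d. This holds when $X$ is independent of the response within the node.

### 2.1 The weighted splitting rule

Weighted variance splitting cuts after the index $m$ that maximizes

$$\xi_{N,m}=\frac1m\Big(\sum_{i=1}^mZ_i\Big)^2+\frac1{N-m}\Big(\sum_{i=m+1}^NZ_i\Big)^2,\qquad 1\le m\le N-1. \tag{1}$$

Let $\xi^\circ_{N,m}$ be the same quantity computed from $Z_i-\mu$. Expanding the squares gives

$$\xi_{N,m}=\xi^\circ_{N,m}+2\mu\sum_{i=1}^N(Z_i-\mu)+N\mu^2. \tag{2}$$

The last two terms do not depend on $m$, so centering does not change the ranking of the splits.

Fix $0<\delta<1/2$ and divide $\{1,\dots,N-1\}$ into a left edge, a center and a right edge:

$$\mathcal L=\{m\le N\delta\},\qquad \mathcal C=\{N\delta<m<N(1-\delta)\},\qquad \mathcal R=\{m\ge N(1-\delta)\}.$$

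A maximum over an empty set is taken to be zero.

### 2.2 End-cut preference of weighted splitting

We assume only that $Z_1,\dots,Z_N$ are independent and satisfy

$$\mathbb E Z_i=\mu,\qquad \operatorname{Var}(Z_i)\le\sigma^2,\qquad \mathbb E|Z_i-\mu|\ge a\sigma, \tag{3}$$

for fixed constants $\mu\in\mathbb R$ and $\sigma,a\in(0,\infty)$. Their distributions may depend on both $i$ and $N$. Conditions of this type go back to Marcinkiewicz and Zygmund (1937).

**Theorem 1** *Let $Z_1,\dots,Z_N$ be independent and satisfy (3). Let $0<\delta<1/2$ and $0<\tau<\infty$, with $\mu=0$ or $\tau\le1$. Then*

$$\lim_{N\to\infty}\mathbb P\Big\{\max_{\mathcal L}\xi_{N,m}>\tau\max_{\mathcal C}\xi_{N,m}\Big\}=\lim_{N\to\infty}\mathbb P\Big\{\max_{\mathcal R}\xi_{N,m}>\tau\max_{\mathcal C}\xi_{N,m}\Big\}=1. \tag{4}$$

*More precisely, suppose $\mu=0$ and $\sigma=1$. For $x,y>0$, put $\lambda=(3x+2)/a$ and $k_N=\lfloor\log_2(N\delta/\lceil4\lambda^2\rceil)\rfloor$. Then*

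$$\mathbb P\Big\{\max_{\mathcal C}\xi_{N,m}\ge y\Big\}\le\frac4{\delta y}, \tag{5}$$

$$\mathbb P\Big\{\max_{\mathcal L}\xi_{N,m}\le x^2\Big\}\le\Big(1-\tfrac14e^{-\lambda^2}\Big)^{k_N}, \tag{6}$$

*and (6) also holds for $\mathcal R$.*

An i.i.d. sequence with variance $0<\sigma^2<\infty$ satisfies (3) with $a=\mathbb E|Z_1-\mu|/\sigma$. Theorem 1 thus gives Theorem 4 of Ishwaran (2015). Taking $\tau=1$ gives his Theorem 5, the ECP property of weighted variance splitting.

*Remark 1* The proviso "$\mu=0$ or $\tau\le1$" is not printed in Ishwaran (2015), but the proofs there begin by centering. It excludes only cases in which (4) is false. Indeed, if $S_m$ are the centered partial sums, Kolmogorov's inequality gives

$$\max_{m\le N}\frac{S_m^2}{m}\le\max_{m\le\sqrt N}S_m^2+\frac1{\sqrt N}\max_{m\le N}S_m^2=O_p(\sqrt N),$$

and the same holds for sums taken from the right. By (2), $\xi_{N,m}/N\to\mu^2$ in probability, uniformly in $m$. If $\mu\ne0$ and $\tau>1$, both probabilities in (4) therefore tend to zero.

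*Remark 2* When $\mu=0$, the factor $\tau$ may grow with $N$. Take $x=(a/4)\sqrt{\log\log N}$ and $y=x^2/\tau$. Then $k_Ne^{-\lambda^2}=(\log N)^{7/16+o(1)}\to\infty$, so (5) and (6) give (4) whenever $\tau=o(\log\log N)$.

### 2.3 Unweighted and heavy weighted splitting

This subsection and the next treat companion results, which are not needed for the ECP theorem. Let $v_k$ and $v_k^*$ be the sample variances, with divisor $k$, of the first $k$ and the last $k$ responses. The unweighted and heavy weighted rules minimize, respectively,

$$\zeta_{N,m}=v_m+v^*_{N-m},\qquad \varphi_{N,m}=m^2v_m+(N-m)^2v^*_{N-m}.$$

Theorems 6 and 7 of Ishwaran (2015) show, using the LIL and a fourth moment, that the first rule prefers the edges and the second prefers the center. The law of large numbers and a second moment are enough.

**Theorem 2** *Let the $Z_i$ be i.i.d. with variance $0<\sigma^2<\infty$, and let $\mathcal E$ be either $\mathcal L$ or $\mathcal R$. With probability tending to one,*

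$$\min_{\mathcal E}\zeta_{N,m}<\min_{\mathcal C}\zeta_{N,m}\qquad\text{and}\qquad\min_{\mathcal E}\varphi_{N,m}>\min_{\mathcal C}\varphi_{N,m}.$$

### 2.4 The split-point for a strong variable

Let $X$ take values in $[\alpha,\beta]$, let $\mathbb EY^2<\infty$, and put $f(x)=\mathbb E(Y\mid X=x)$. For a split at $s$, let $p_L,p_R$ be the probabilities of $\{X\le s\}$ and $\{X>s\}$, and let $\mu_L,\mu_R$ be the corresponding conditional means of $Y$. The population weighted variance is

$$D(s)=\mathbb EY^2-\big(p_L\mu_L^2+p_R\mu_R^2\big).$$

The next result is the split-point equation in Theorem 1 of Ishwaran (2015). We prove it by the nearest-centroid argument of Lloyd (1982).

**Theorem 3** *Suppose $f$ is continuous and $X$ has a continuous positive density on $[\alpha,\beta]$. Then $D$ attains its minimum over $(\alpha,\beta)$, and every minimizer satisfies $2f(s)=\mu_L(s)+\mu_R(s)$.*

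## 3 Classification forests

Let the sorted labels $Y_i\in\{1,\dots,J\}$ be i.i.d. with class probabilities $\pi_j$. We discard classes of probability zero and assume that at least two remain. The Gini index of the split at $m$ is

$$\hat G_m=1-\frac1N\sum_{j=1}^J\xi_{N,m,j},$$

where $\xi_{N,m,j}$ is (1) computed from $\mathbf 1_{\{Y_i=j\}}$. By (2), minimizing $\hat G_m$ amounts to maximizing $\sum_j\xi^\circ_{N,m,j}$, where the indicators are centered at $\pi_j$. By (5), the maximum of this sum over $\mathcal C$ is bounded in probability. Its terms are nonnegative, so (6) applied to any one class shows that its maximum over each edge tends to infinity in probability. This proves Theorem 9 of Ishwaran (2015):

**Theorem 4** *With probability tending to one, each edge contains a split whose Gini index is smaller than that of every split in $\mathcal C$.*

For two classes, the population Gini index is $2D(s)$ for the response $\mathbf 1_{\{Y=1\}}$. Hence Theorem 3 also gives his Theorem 8.

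## 4 Randomized adaptive splitting rules

Ishwaran (2015) models randomized splitting by choosing an index set $I_N\subseteq\{1,\dots,N\}$ of size $R_N$ and computing (1) from $(Z_i)_{i\in I_N}$. His Theorem 10 is a special case of Theorem 1.

**Corollary 1** *Let $Z_1,Z_2,\dots$ be independent with common mean $\mu$ and common variance $\sigma^2>0$, and let $\sup_i\mathbb E|Z_i|^q<\infty$ for some $q>2$. Let $\delta$ and $\tau$ be as in Theorem 1. If $R_N\to\infty$, then (4) holds for the rule computed from $(Z_i)_{i\in I_N}$, with $R_N$ replacing $N$ in (1) and in $\mathcal L,\mathcal C,\mathcal R$.*

Another form of randomization keeps all $N$ observations in the criterion and samples only the candidate split-points. The proof of Theorem 1 inspects just one split-point per scale, so it covers this form too.

**Corollary 2** *In the setting of Theorem 1, draw $R_N$ candidates from $\{1,\dots,N-1\}$ uniformly without replacement, independently of the data. If $R_N\to\infty$, then (4) holds with every maximum restricted to the candidates.*

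## 5 Discussion

The proof traces end-cut preference to a count of scales. The center of a node spans a bounded number of doublings of the daughter size. Each edge spans about $\log_2N$ of them, and each doubling offers an independent chance of a large criterion value. The LIL identifies the exact size of the largest fluctuation. The ECP theorem needs only that each chance is bounded away from zero, which a second moment calculation provides.

The constants in (6) are crude, and the argument does not describe where in the edge the best split falls. For that question one needs finer results, such as those of Cattaneo et al. (2022, 2025).

## Appendix: Proofs

We use Kolmogorov's maximal inequality (Durrett 2019, Chapt. 2) in the following form: if $S_1,\dots,S_n$ are the partial sums of independent mean-zero variables with finite variances, then $\mathbb P\{\max_{m\le n}S_m^2\ge c\}\le\mathbb ES_n^2/c$ for every $c>0$.

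**Proof of Theorem 1** By (2), the case $\tau=1$ of (4) is unaffected by centering. It implies the case $\tau<1$ because $\xi_{N,m}\ge0$. So we may assume $\mu=0$ and, after rescaling, $\sigma=1$. Reversing the order of the observations exchanges the edges, so we treat only $\mathcal L$. Write $S_m=Z_1+\dots+Z_m$.

*Step 1: the center.* If $m\in\mathcal C$ and $\xi_{N,m}\ge y$, then $S_m^2$ or $(S_N-S_m)^2$ is at least $N\delta y/2$. Kolmogorov's inequality, applied from each end, gives (5).

*Step 2: one block.* Let $B$ be the sum of any $\ell\ge4\lambda^2$ of the $Z_i$, and let $A=\{B>3x\sqrt\ell\}$. We claim that

$$\mathbb P(A)\ge\tfrac14e^{-\lambda^2}. \tag{7}$$

For each $i$ in the block, put

$$W_i=1+\frac{\lambda}{\sqrt\ell}\big(\operatorname{sgn}Z_i-\mathbb E\operatorname{sgn}Z_i\big).$$

Then $0\le W_i\le2$, $\mathbb EW_i=1$ and $\mathbb EW_i^2\le1+\lambda^2/\ell$. Hence $W=\prod_iW_i$ is the density of a probability measure $\mathbb Q$. Since $W$ is a product, the $Z_i$ remain independent under $\mathbb Q$, and

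$$\mathbb E_{\mathbb Q}Z_i=\mathbb E(Z_iW_i)=\frac{\lambda\,\mathbb E|Z_i|}{\sqrt\ell}\ge\frac{3x+2}{\sqrt\ell},\qquad \mathbb E_{\mathbb Q}Z_i^2=\mathbb E(Z_i^2W_i)\le2.$$

Under $\mathbb Q$, therefore, $B$ has mean at least $(3x+2)\sqrt\ell$ and variance at most $2\ell$. Chebyshev's inequality gives $\mathbb Q(A)\ge1/2$. By Cauchy–Schwarz,

$$\tfrac14\le\big(\mathbb E\,W\mathbf 1_A\big)^2\le\mathbb E(W^2)\,\mathbb P(A)\le(1+\lambda^2/\ell)^\ell\,\mathbb P(A)\le e^{\lambda^2}\,\mathbb P(A),$$

which is (7).

*Step 3: the edge.* Take split-points $m_0,\dots,m_k$ with $m_0\ge4\lambda^2$ and $m_j\ge2m_{j-1}$. The gaps $\ell_j=m_j-m_{j-1}$ satisfy $4\lambda^2\le m_{j-1}\le\ell_j$ and $m_j\le2\ell_j$. If $\xi_{N,m_j}\le x^2$ for all $j$, then $|S_{m_j}|\le x\sqrt{m_j}$ for all $j$, and so

$$S_{m_j}-S_{m_{j-1}}\le(\sqrt2+1)\,x\sqrt{\ell_j}\le3x\sqrt{\ell_j},\qquad j=1,\dots,k.$$

These $k$ block sums are independent. By (7),

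$$\mathbb P\Big\{\max_{0\le j\le k}\xi_{N,m_j}\le x^2\Big\}\le\Big(1-\tfrac14e^{-\lambda^2}\Big)^k. \tag{8}$$

The choice $m_j=2^j\lceil4\lambda^2\rceil$ and $k=k_N$ gives (6), which is trivial if $k_N\le0$.

Finally, (5) with $y=x^2/\tau$ and (6) give

$$\mathbb P\Big\{\max_{\mathcal L}\xi_{N,m}\le\tau\max_{\mathcal C}\xi_{N,m}\Big\}\le\frac{4\tau}{\delta x^2}+\Big(1-\tfrac14e^{-\lambda^2}\Big)^{k_N}. \tag{9}$$

Let $N\to\infty$ and then $x\to\infty$. □

**Proof of Theorem 2** Put

$$\eta_N=\max_{k\le N}(k/N)^2|v_k-\sigma^2|+\max_{k\le N}(k/N)^2|v_k^*-\sigma^2|.$$

By the strong law of large numbers, $v_k\to\sigma^2$ almost surely, so the first maximum tends to zero almost surely. The second has the same distribution as the first. Thus $\eta_N\to0$ in probability.

On $\mathcal C$ we have $\zeta_{N,m}\ge2\sigma^2-\eta_N/\delta^2$. Since $v_1=v_1^*=0$, both $\zeta_{N,1}$ and $\zeta_{N,N-1}$ are at most $\sigma^2+4\eta_N$. This proves the first claim.

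Let $g(u)=u^2+(1-u)^2$. For every $m$, we have $|\varphi_{N,m}/N^2-\sigma^2g(m/N)|\le\eta_N$. On either edge $g(m/N)\ge g(\delta)>1/2$, whereas $g(\lfloor N/2\rfloor/N)\to1/2$. This proves the second claim. □

**Proof of Theorem 3** Let $h$ be the density of $X$. The function

$$\operatorname{Var}(Y)-D(s)=p_Lp_R(\mu_L-\mu_R)^2$$

is continuous and nonnegative, and it tends to zero at both endpoints. It therefore attains a maximum on $(\alpha,\beta)$. If this maximum is zero, then $\int_\alpha^s(f-\mathbb EY)h=0$ for all $s$. In that case $f$ is constant and the claim holds.

Otherwise, let $s$ minimize $D$, and put $u=\mu_L(s)$ and $v=\mu_R(s)$, so that $u\ne v$. Predicting $u$ when $X\le r$ and $v$ when $X>r$ has mean squared error

$$H(r)=\mathbb E(Y-f(X))^2+\int_\alpha^r(f-u)^2h+\int_r^\beta(f-v)^2h.$$

Means minimize squared error, so $H(r)\ge D(r)\ge D(s)=H(s)$. Hence $H'(s)=0$, that is, $(f(s)-u)^2=(f(s)-v)^2$. Since $u\ne v$, we get $2f(s)=u+v$. □

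**Proof of Corollary 1** Let $U_i=(Z_i-\mu)/\sigma$, and define $b>0$ by $b^{q-2}=2\sup_i\mathbb E|U_i|^q$. Taking expectations in $U_i^2\le b|U_i|+b^{2-q}|U_i|^q$ gives $\mathbb E|U_i|\ge1/(2b)$. Every subfamily of the $Z_i$ thus satisfies (3) with $a=1/(2b)$. The bound (9) depends on the distributions only through $a$, so Theorem 1 applies with sample size $R_N$. □

**Proof of Corollary 2** A set containing a fraction $c$ of the split-points contains no candidate with probability at most $(1-c)^{R_N}$. In particular, $\mathcal L$, $\mathcal C$ and $\mathcal R$ all contain candidates with probability tending to one. As before, we may therefore take $\mu=0$ and $\sigma=1$ and treat only $\mathcal L$.

Fix $x$ and $k$. With probability tending to one, each of the intervals

$$\big(4^{j-k}N\delta/2,\ 4^{j-k}N\delta\big],\qquad j=0,\dots,k,$$

contains a candidate $m_j$. These candidates lie in $\mathcal L$ and satisfy $m_j\ge2m_{j-1}$, and $m_0\ge4\lambda^2$ for large $N$. Condition on the candidates and apply (5) and (8). The limit superior of the failure probability is at most $4\tau/(\delta x^2)+(1-\frac14e^{-\lambda^2})^k$. Let $k\to\infty$ and then $x\to\infty$. □
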